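# A Cube-Root Law for Distribution Control of Stochastic Oscillators by a Bounded Common Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately one bounded input can shape the phase distribution of identical, uncoupled oscillators with independent additive phase noise of intensity $D$. We work with the exact Fokker–Planck equation and assume that the phase sensitivity function $Z$ is smooth with minimal period $2\pi$. If $Z$ is not sinusoidal, the best attainable 1-Wasserstein error for the worst target is $D^{1/3+o(1)}$ as $D\to0$. First, we show that no bounded input, feedforward or feedback, can form more than $O(D^{-1/3})$ evenly spaced clusters once the initial transient has passed. Next, for every target, we construct a periodic three-level input that attains the optimal exponent from every initial distribution, outside a vanishing fraction of each period. If $Z$ is sinusoidal, a universal two-point bound on the density rules out two sharp antipodal clusters after a transient, whatever the input amplitude and the noise intensity.

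**Index Terms.** Distribution control, oscillators, reachability, Fokker–Planck equation, maximum principle.

## I. Introduction

Neurons and other cellular oscillators can often be stimulated only through a signal that the whole population shares. A basic task is to use this signal to give the population a prescribed phase distribution, for example to divide it into clusters. Feedback laws for this purpose were developed in [2], [3]. For noiseless oscillators, [3] proved convergence when no Fourier coefficient of the phase sensitivity function $Z$ vanishes.

Ito, Kume, and Ishii [1] studied the stochastic problem. They observed that noise generally prevents convergence to the target. For inputs with the period of the oscillators, they characterized the stationary distributions of the averaged equation by Fourier coefficients. They also bounded the averaging error and designed a feedback law that converges to a surrogate target. These results describe one class of controllers. They leave open how close *any* controller can come to an arbitrary target, and how many clusters it can form.

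*Contributions:* We answer both questions at the level of exponents. We assume additive phase noise, a fixed bound on the input, and a smooth $Z$ of minimal period $2\pi$. Errors are measured in the 1-Wasserstein distance.

1) We introduce a functional that measures the total contrast of the clusters in a density, and prove a differential inequality for it (Theorem 2). It follows that, after a transient, no input can form more than $O(D^{-1/3})$ evenly spaced clusters (Corollary 1).

2) For every non-sinusoidal $Z$ and all sufficiently small $D$, we construct an input that steers every initial distribution to within $D^{1/3-\delta}$ of a given target in time $D^{-1/3-\delta}$ (Theorem 4). Here $\delta>0$ is arbitrary. The target can be any probability measure, and no Fourier condition relates it to $Z$. Together with 1), this identifies the optimal exponent as $1/3$ (Theorem 1).

3) For sinusoidal $Z$, we prove that every solution satisfies $\rho(t,x)\rho(t,y)\sin^2\frac{x-y}{2}\le1$ for $t\ge1/D$ (Theorem 3). The worst-case error therefore stays above an absolute constant.

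*Related work:* Noiseless sinusoidal oscillators move by Möbius transformations [4], [5], which prevents the formation of several clusters even under common noise [6]. An exact reduction also exists for independent Cauchy noise [7]. Independent Gaussian noise destroys the conserved quantities behind [4]–[6]. Theorem 3 shows that an obstruction remains.

Approximate controllability of circle diffeomorphisms using two harmonics was proved in [8]. See [9], [10] for numerical and quantitative work on approximation by flows. These works concern deterministic flows. With noise, one must control both the duration of the input and the amplification of noise while it acts.

Our proofs borrow several ideas. These are maximum principles in several points [11], the decay of oscillation in one-dimensional parabolic equations [12], nilpotent approximation of control systems [13], conjugation by dilations as in the study of distortion elements [14], and displacement interpolation [15].

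*Organization:* Section II introduces the model and states the main result. Section III gives the limits that apply to all inputs, and Section IV designs the periodic input. Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* Let $\mathcal S^1=\mathbb R/2\pi\mathbb Z$. For an arc $I$, we write $|I|$ for its length and $\rho(I)$ for its mass. Primes denote derivatives in the phase, except for functions of a mass variable. The 1-Wasserstein distance for arc length is
$$W_1(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu): f\text{ is 1-Lipschitz}\Big\}.$$
A function $X$ on $\mathcal S^1$ is identified with the vector field $X\partial_\theta$. Its flow is $\exp(tX)$, and its translates are $X_a=X(\cdot+a)$. Circle maps are identified with lifts to $\mathbb R$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Oscillator Model and the Optimal Accuracy

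### A. Oscillator Model in a Large Population Limit

Each oscillator obeys
$$d\theta=(\omega+Z(\theta)u(t))\,dt+\sqrt{2D}\,dw,\tag{1}$$
where $\omega>0$, $D>0$, and the Wiener processes $w$ of different oscillators are independent. This is the model of [1] with noise sensitivity $Z_w\equiv1$. An input is *admissible* if it is piecewise continuous and $|u|\le U$, where $U>0$ is fixed. The phase distribution satisfies
$$\partial_t\rho=-(b\rho)'+D\rho'',\tag{2}$$
with $b=\omega+Zu$. The initial distribution is any probability measure. For $t>0$, the solution is a smooth positive density.

A target is a probability measure $\nu$ on $\mathcal S^1$. As in [1], it rotates at the natural frequency, and $\nu_t$ denotes its rotation by $\omega t$. For a given initial distribution, define
$$\mathcal E(D):=\sup_{\nu}\ \inf_{u\text{ admissible}}\ \liminf_{t\to\infty}W_1(\rho(t),\nu_t).$$
A population-level feedback law generates a deterministic input. Lower bounds on $\mathcal E$ therefore apply to every such law whose output is admissible.

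**Assumption 1.** The function $Z\in C^\infty(\mathcal S^1)$ is nonconstant and has minimal period $2\pi$. ◇

Let $z_k$ be the Fourier coefficients of $Z$. We call $Z$ *sinusoidal* if $z_k=0$ for all $|k|\ge2$.

### B. The Existing Design and the Main Result

For a zero-mean input $\sum_k v_ke^{ik\omega t}$, the logarithmic derivative of the averaged stationary density has Fourier coefficients $z_kv_{-k}/D$ [1, Lemma 1]. Since $|v_k|\le U$, this design has little effect on harmonics with $|z_k|\ll D$. For analytic $Z$, only $O(\log(1/D))$ harmonics remain. In contrast, the optimal exponent does not depend on the decay of $z_k$.

**Theorem 1.** Suppose that Assumption 1 holds. The following statements hold for every initial distribution.

1) If $Z$ is not sinusoidal, then for every $\delta>0$ there is $D_0=D_0(Z,\omega,U,\delta)>0$ such that
$$c\left(\frac{D}{U\|Z''\|_1}\right)^{1/3}\le\mathcal E(D)\le D^{1/3-\delta},\qquad 0<D\le D_0,$$
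where $c>0$ is an absolute constant.

2) If $Z$ is sinusoidal, then $\mathcal E(D)\ge0.06$ for all $D>0$ and $U>0$. ◇

The proof is completed in Subsection IV-D. Informally, a bounded input creates only a bounded amount of contrast per unit time, so forming $n$ clusters takes time of order $n$. Diffusion erases them in time $1/(Dn^2)$. These times agree when $n=D^{-1/3}$.

## III. Limits on Reachability under Arbitrary Inputs

In this section, the drift in (2) is any piecewise continuous map $t\mapsto b(t,\cdot)\in C^\infty(\mathcal S^1)$.

### A. A Differential Inequality for the Contrast

A *configuration* is a family of closed arcs $I_1,J_1,\dots,I_k,J_k$ in this cyclic order, with positive lengths and disjoint interiors. The number $k\ge0$ is arbitrary. For $h>0$, let $\phi_h(m)=m^2/(m+h)$ and define
$$\mathcal C_h(\rho):=\sup\sum_{j=1}^k\left[\log\frac{\phi_h(\rho(I_j))}{|I_j|}-\log\frac{\rho(J_j)+h}{|J_j|}\right].\tag{3}$$
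The supremum is over all configurations, and the empty sum is zero.

The arcs $I_j$ select clusters and the arcs $J_j$ select gaps. The parameter $h$ discounts features of mass less than $h$. The next result is proved in Appendix A.

**Theorem 2.** Every probability solution of (2) satisfies, for almost every $t>0$,
$$\frac{d}{dt}\mathcal C_h(\rho(t))\le\frac12\|b''(t,\cdot)\|_1-\frac{Dh^4}{232}\,\mathcal C_h(\rho(t))^7.\tag{4}$$
In particular, if $M:=\frac12\sup_t\|b''(t,\cdot)\|_1$ is finite, then
$$\mathcal C_h(\rho(t))\le\left(\frac{232M}{Dh^4}\right)^{1/7}+\left(\frac{39}{Dh^4t}\right)^{1/6},\qquad t>0.\tag{5}$$
◇

### B. The Number of Clusters

Let $p$ be a continuous nonconstant probability density, and let $\nu^{(n)}$ have density $p(n\theta)$. This target consists of $n$ evenly spaced copies of one profile. Its distance from the uniform distribution is of order $1/n$, so the relative error is $nW_1(\rho,\nu^{(n)})$. The following consequence of (5) is proved in Appendix B.

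**Corollary 1.** There are $c,C>0$, depending only on $p$, such that every probability solution of (2) satisfies
$$nW_1(\rho(t),\nu^{(n)})\ge c\qquad\text{if }\ n^3\ge\frac{CM}{D}\ \text{ and }\ t\ge\frac{C}{Dn^2}.$$
The same bound holds for every rotation of $\nu^{(n)}$. ◇

### C. Sinusoidal Phase Sensitivity

For sinusoidal drifts, there is a bound that does not depend on the size of the drift. Its proof is in Appendix C.

**Theorem 3.** Let $b=b_0(t)+b_1(t)\cos\theta+b_2(t)\sin\theta$. Every probability solution of (2) satisfies
$$\rho(t,x)\,\rho(t,y)\sin^2\frac{x-y}{2}\le\frac67+\frac1{7Dt}\tag{6}$$
for all $x,y$ and $t>0$. If $\nu$ consists of two antipodal atoms of mass $1/2$, then $W_1(\rho(t),\nu)\ge0.06$ for all $t\ge1/D$. ◇

**Remark 1.** The drift may depend on the solution. Thus Theorem 2 and Corollary 1 also cover populations with smooth mean-field coupling. Theorem 3 covers sinusoidal oscillators with Kuramoto–Sakaguchi coupling of any strength. ◇

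## IV. Periodic Feedforward Design with the Optimal Exponent

Throughout this section, Assumption 1 holds and $Z$ is not sinusoidal. Let $T_0=2\pi/\omega$. A *block* is a piecewise constant input with values in $\{0,\pm U\}$ whose duration is a multiple of $T_0$.

**Theorem 4.** Suppose that Assumption 1 holds and $Z$ is not sinusoidal. For every $\delta\in(0,1/3)$, there is $D_0=D_0(Z,\omega,U,\delta)>0$ such that the following holds for $0<D\le D_0$ and every target $\nu$.

1) There is a block of duration $T\le D^{-1/3-\delta}$ for which $W_1(\rho(T),\nu_T)\le D^{1/3-\delta}$, whatever the initial distribution.

2) Pad this block with zero input to length $P=T_0\lfloor D^{-1/3-2\delta}/T_0\rfloor$, and repeat it periodically. Then, for every initial distribution,
$$W_1(\rho(t),\nu_t)\le3D^{1/3-\delta}\qquad\text{whenever }(t\bmod P)\ge T.$$
These times make up a fraction at least $1-2D^\delta$ of every period. ◇

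The block first resets the population and then writes the target. We work in the rotating frame $x=\theta-\omega t$, where the target is fixed and
$$dx=u(t)Z(x+\omega t)\,dt+\sqrt{2D}\,dw.$$
Each block has a noiseless input–output map $g$ and, for each noise path, a map $g_w$. Both are circle diffeomorphisms. Concatenating blocks composes these maps.

For blocks of duration at most $T_1$, there is $C=C(Z,U,T_1)$ such that
$$\|g_w-g\|_{C^1}\le C\sqrt D\sup_{t\le T_1}|w(t)|,\qquad|\mathbb Eg_w(x)-g(x)|\le CD.\tag{7}$$
The first bound follows from Gronwall's lemma and the formula $g_w'=\exp\int uZ'(x(t)+\omega t)\,dt$. For the second, the deviation $\xi$ from the noiseless path satisfies $d\xi=(a(t)\xi+O(\xi^2))\,dt+\sqrt{2D}\,dw$ with $a$ bounded and deterministic. Take expectations and use the first bound.

### A. Elementary Blocks

Let $\mathfrak g$ be the Lie algebra generated by all translates of $Z$ and of its derivatives. The next two lemmas are proved in Appendix D.

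**Lemma 1.** The algebra $\mathfrak g$ is dense in $C^\infty(\mathcal S^1)$. ◇

**Lemma 2.** For each $X\in\mathfrak g$ and integer $m\ge1$, there is $C$ with the following property. For all $|s|\le1$ and all $a$, some block of duration at most $C$ has a noiseless map $g$ with
$$\|g-\exp(sX_a)\|_{C^1}\le C|s|^m.$$
◇

### B. Magnification with Little Compression

To act on a short arc, we magnify it, apply a fixed vector field, and undo the magnification. Magnification compresses another part of the circle, and noise entering that part is amplified afterwards. We therefore use a flow that compresses much less than it expands.

Fix an integer $L\ge1$. From now on, constants may depend on $Z,\omega,U,L$, but not on $D$ or the target. The following lemma is proved in Appendix E.

**Lemma 3.** There are $X,Y\in\mathfrak g$ such that $\varphi_t=\exp(tX)$ satisfies
$$\|\varphi_{-t}'\|_\infty\le Ce^{t/L},\qquad\|\varphi_{-t}''\|_\infty\le Ce^{2t/L},\qquad t\ge0.\tag{8}$$
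Moreover, for $\sigma=e^{-t}\le1$, the field $Y^\sigma:=(Y\circ\varphi_t)/\varphi_t'$ is nonnegative and satisfies
$$\int Y^\sigma dx\ge c\sigma^2,\qquad|\partial_x^jY^\sigma(x)|\le\frac{C\sigma^{1-j}}{(1+|x|/\sigma)^3}\tag{9}$$
for $|x|\le\pi$ and $j=0,1,2$. ◇

### C. Writing and Resetting

Set
$$K=\lfloor D^{-1/(3L)}\rfloor,\qquad n=K^L.$$
For small $D$, we have $cn^{-3}\le D\le n^{-3}$. We say that a block *executes* a map $R$ with error $e$ if $\sup_x\mathbb E|g_w(x)-R(x)|\le e$.

The next three results hold for all sufficiently small $D$. They are proved in Appendices F, G, and H.

**Lemma 4.** Let $r$ be a Lipschitz function on $\mathcal S^1$ with $\|r\|_\infty\le K^{-2}$ and $\|r'\|_\infty\le K^{-2}$. Then a block of duration at most $CK^3n$ executes $\mathrm{id}+r$ with error $CK^5/n$. ◇

**Proposition 1.** Let $\mu$ and $\nu$ be probability measures, and let $\mu$ have density at most $\Lambda$. Then a block of duration at most $CK^6n$ steers $\mu$ to within $C\Lambda K^9/n$ of $\nu$ in $W_1$. ◇

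**Proposition 2.** Let $\ell=\log(1/D)$. There are a block of duration at most $C\ell^5$ and a probability measure $\mu$ with density at most $C\ell^4$ such that the block steers every initial distribution to within $2D$ of $\mu$ in total variation. ◇

### D. Proofs of the Main Results

*Proof of Theorem 4.* Choose $L>10/(3\delta)$. Apply the block of Proposition 2, followed by the block of Proposition 1 for $\mu$ and $\nu$. Markov kernels do not increase total variation, and $W_1$ is at most $\pi$ times total variation. Hence, for small $D$, the final error is at most
$$C\ell^4K^9/n+2\pi D\le CK^{10}/n\le D^{1/3-\delta}.$$
The duration is at most $CK^6n\le D^{-1/3-\delta}$. This proves 1).

Since 1) holds for every initial distribution, it applies anew in each period. During the zero input, the phase in the rotating frame moves only by noise. This adds at most $\sqrt{2DP}\le\sqrt2D^{1/3-\delta}$ to the error. Finally, $T/P\le2D^\delta$ for small $D$. ∎

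*Proof of Theorem 1.* The upper bound in 1) follows from Theorem 4 at the times $T+jP$, $j\ge0$. For the lower bound, note that $M\le U\|Z''\|_1/2$ for all admissible inputs. Apply Corollary 1 with $p=(1+\cos\theta)/(2\pi)$ and with $\lceil(CU\|Z''\|_1/D)^{1/3}\rceil$ copies. Statement 2) follows from Theorem 3. ∎

**Remark 2.** The exponent of the duration is also optimal, up to the loss in $\delta$. For the uniform initial density, $\mathcal C_h(\rho(0))=0$, so (4) gives $\mathcal C_h(\rho(t))\le Mt$. By (13) below, a small relative error for $k$ evenly spaced clusters requires $t\ge ck/M$. Thus a small error $e$ for all targets requires time at least $c/(Me)$. ◇

## V. Example

Let $Z(\theta)=\sin\theta+a\sin2\theta$, and let $\nu^{(k)}$ have density
$$\frac1{2\pi}\,\frac{\sinh1}{\cosh1-\cos k\theta}.$$
The case $k=3$ is the target used in [1]. For $k\ge3$, its logarithmic derivative shares no harmonic with $Z$. The convex design of [1] therefore returns the zero input.

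For any fixed $a\neq0$, Theorem 4 makes the relative error $kW_1$ tend to zero as $D\to0$, uniformly for $k\le D^{-1/3+2\delta}$. By Corollary 1, this is impossible after the transient for $k\ge CD^{-1/3}$. For $a=0$, Theorem 3 rules out even two sharp antipodal clusters.

## VI. Conclusion

For additive phase noise and a smooth non-sinusoidal $Z$ of minimal period $2\pi$, a bounded common input has worst-case Wasserstein accuracy $D^{1/3+o(1)}$. It can form $D^{-1/3+o(1)}$ evenly spaced clusters. For sinusoidal $Z$, the worst-case error does not tend to zero.

The construction is asymptotic, and its threshold $D_0$ may be very small. It does not track the target during resetting and writing. It remains open whether the factor $D^{-\delta}$ can be removed, and whether unbounded inputs change the exponent for non-sinusoidal $Z$.

## Appendix A. Proof of Theorem 2

Call the sum in (3) the *score*. Write $\phi=\phi_h$, $\mathcal C(t)=\mathcal C_h(\rho(t))$, and
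$$m_j=\rho(I_j),\qquad\alpha_j=\frac{\phi(m_j)}{|I_j|},\qquad\beta_j=\frac{\rho(J_j)+h}{|J_j|}.$$
For $m>0$, direct computation gives
$$0<\phi'(m)<1,\qquad\frac{\phi\phi''}{(\phi')^2}=\frac{2h^2}{(m+2h)^2}.\tag{10}$$

*Step 1: A maximizer exists.* On a compact time interval in $(0,\infty)$, let $\rho\le\bar\rho$. Then $\alpha_j/\beta_j\le(\bar\rho/h)^2|I_j||J_j|$. By the arithmetic–geometric mean inequality, the score is at most $2k\log(\pi\bar\rho/(hk))$.

Configurations with nonnegative score therefore have bounded $k$, and their lengths are bounded away from zero. They lie in a compact set independent of $t$. Hence the supremum is attained, and $\mathcal C$ is locally Lipschitz.

Fix a time at which $b$ is continuous and $\mathcal C$ is differentiable. If $\mathcal C=0$, then $\dot{\mathcal C}=0$ and (4) holds. Otherwise, fix a maximizer, which has $k\ge1$. Then $\dot{\mathcal C}$ equals the time derivative of its score with the endpoints held fixed.

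*Step 2: The arcs do not touch.* Deleting two consecutive arcs gives another configuration. By maximality, $\alpha_i\ge\beta_j$ whenever $I_i$ and $J_j$ are consecutive.

Shrinking an arc at one endpoint is also allowed. For endpoints $x$ of $I_i$ and $y$ of $J_j$, this gives
$$\rho(x)\ge\frac{\alpha_i}{\phi'(m_i)},\qquad\rho(y)\le\beta_j.\tag{11}$$
Since $\phi'<1$, consecutive arcs satisfy $\rho(x)>\rho(y)$ and cannot share an endpoint. All $4k$ endpoints can therefore move freely, and equality holds in (11).

*Step 3: Differentiation of the score.* Let $F$ be a primitive of $\rho$ on $\mathbb R$, normalized so that $\partial_tF=DF''-bF'$. In terms of the endpoints $x_1,\dots,x_{4k}$, the score is
$$S=H(F(x_1),\dots,F(x_{4k}))+G(x_1,\dots,x_{4k}),$$
where $G=\sum_j\log(|J_j|/|I_j|)$ and $H$ contains the mass terms. With subscripts denoting partial derivatives, the chain rule gives
$$\Big(\partial_t+\sum_ib(x_i)\partial_i-D\sum_i\partial_i^2\Big)S=\sum_ib(x_i)G_i-D\sum_i\big(H_{ii}\rho(x_i)^2+G_{ii}\big).$$
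At the maximizer, $\partial_iS=0$ and $\partial_i^2S\le0$. So $\dot{\mathcal C}$ is at most the right-hand side.

By the mean value theorem, the first sum on the right is $\sum_j[b'(\eta_j)-b'(\xi_j)]$ for some $\xi_j\in I_j$ and $\eta_j\in J_j$. These points are cyclically ordered. The sum is therefore at most $\int(b'')_+=\frac12\|b''\|_1$.

For the second sum, use equality in (11). An endpoint of $J_j$ contributes
$$\frac{\beta_j^2}{(\rho(J_j)+h)^2}-\frac1{|J_j|^2}=0.$$
An endpoint of $I_j$ contributes
$$\Big(\frac{\phi''}{\phi}-\frac{(\phi')^2}{\phi^2}\Big)\frac{\phi^2}{(\phi')^2|I_j|^2}+\frac1{|I_j|^2}=\frac{2h^2}{(m_j+2h)^2|I_j|^2},$$
by (10). Consequently,
$$\dot{\mathcal C}\le\frac12\|b''\|_1-4Dh^2\sum_{j=1}^k\frac1{(m_j+2h)^2|I_j|^2}.\tag{12}$$

*Step 4: The dissipation.* Since $\phi(m)(m+2h)\le2m^2$ and $\beta_j\ge h/|J_j|$,
$$\frac1{(m_j+2h)|I_j|}\ge\frac{\alpha_j}{2m_j^2}\ge\frac{h\,\alpha_j/\beta_j}{2m_j^2|J_j|}.$$
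We have $\prod_j(\alpha_j/\beta_j)=e^{\mathcal C}$, $\sum_jm_j\le1$, and $\sum_j|J_j|\le2\pi$. By the arithmetic–geometric mean inequality, the term subtracted in (12) is at least
$$\frac{Dh^4}{4\pi^2}k^7e^{2\mathcal C/k}\ge\frac{Dh^4}{4\pi^2}\Big(\frac{2e\,\mathcal C}{7}\Big)^7\ge\frac{Dh^4}{232}\mathcal C^7.$$
Here we used $e^x\ge(ex/7)^7$. This proves (4).

Put $\kappa=Dh^4/232$. For $t>t_0>0$, the function $(M/\kappa)^{1/7}+(6\kappa(t-t_0))^{-1/6}$ is a supersolution of $\dot y=M-\kappa y^7$ that blows up at $t_0$. Comparison followed by $t_0\to0$ gives (5). ∎

## Appendix B. Proof of Corollary 1

Choose disjoint closed arcs $I,J$ with $\min_Ip>\max_Jp$. Choose nonnegative Lipschitz functions $f\le1_I$ and $g\ge1_J$, supported in disjoint arcs, such that $A=\int fp$ and $B=\int gp$ satisfy $A/|I|>B/|J|$. Let $\lambda$ bound their Lipschitz constants. Fix $\varepsilon\in(0,A)$ so small that
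$$\gamma:=\log\frac{\phi_\varepsilon(A-\varepsilon)}{|I|}-\log\frac{B+2\varepsilon}{|J|}>0.$$

Pulling back by $\theta\mapsto n\theta$ gives $n$ copies $I_j,J_j,f_j,g_j$. Set
$$e_j=\Big|\int f_j\rho-\frac An\Big|+\Big|\int g_j\rho-\frac Bn\Big|.$$
Every signed sum of the $f_j$ and $g_j$ is $\lambda n$-Lipschitz. Hence $\sum_je_j\le\lambda nW_1(\rho,\nu^{(n)})$.

If $nW_1\le\varepsilon/(2\lambda)$, then at least $n/2$ indices satisfy $e_j\le\varepsilon/n$. For $h=\varepsilon/n$, each corresponding pair $(I_j,J_j)$ contributes at least $\gamma$ to (3). Thus
$$nW_1(\rho,\nu^{(n)})\le\frac{\varepsilon}{2\lambda}\quad\Longrightarrow\quad\mathcal C_{\varepsilon/n}(\rho)\ge\frac{\gamma n}2.\tag{13}$$
On the other hand, (5) gives
$$\frac{\mathcal C_{\varepsilon/n}(\rho(t))}{n}\le\Big(\frac{232M}{\varepsilon^4Dn^3}\Big)^{1/7}+\Big(\frac{39}{\varepsilon^4Dn^2t}\Big)^{1/6}.$$
This is less than $\gamma/2$ when the constant $C$ in the corollary is large enough. The argument is invariant under rotations. ∎

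## Appendix C. Proof of Theorem 3

For $m\in[0,1]$, let $\psi(m)=\frac12\log\cos\big(\frac52(m-\frac12)\big)$. Then
$$\psi''+2(\psi')^2=-\frac{25}{8},\qquad0.56\le e^\psi\le1.$$
For $x<y<x+2\pi$, put $f=\log\rho$, $\chi=2\sin\frac{y-x}2$, $m=\int_x^y\rho$, and
$$Q(t,x,y)=f(x)+f(y)+2\log\chi-\psi(m).$$
Since $Q\to-\infty$ as $\chi\to0$, its maximum is attained in the interior. The maximum is locally Lipschitz in $t>0$.

A sinusoidal drift satisfies
$$(b(y)-b(x))\cot\frac{y-x}2=b'(x)+b'(y).$$
Also, $\partial_tf+bf'=-b'+D(f''+(f')^2)$. The drift terms therefore cancel in the identity
$$\partial_tQ+b(x)Q_x+b(y)Q_y-D(Q_{xx}+Q_{yy})=D\Big[f'(x)^2+f'(y)^2+\frac4{\chi^2}+\psi''\big(\rho(x)^2+\rho(y)^2\big)\Big].$$

At a maximum, $Q_x=Q_y=0$. This gives $|f'(z)|\le2/\chi+|\psi'|\rho(z)$ for $z=x,y$. The second derivative test in the direction $(1,-1)$ gives
$$Q_{xx}+Q_{yy}\le2Q_{xy}=\frac4{\chi^2}+2\psi''\rho(x)\rho(y).$$
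Combining these relations, we obtain
$$\frac{\partial_tQ}{D}\le\frac{24}{\chi^2}+\big(\psi''+2(\psi')^2\big)\big(\rho(x)+\rho(y)\big)^2\le\frac{24-\frac{25}2\chi^2\rho(x)\rho(y)}{\chi^2}\le\frac{24-7e^Q}{\chi^2}.$$

Let $v=\max e^Q-24/7$. Since $\chi\le2$, we have $\dot v\le-\frac74Dv^2$ at almost every time with $v>0$. Hence $v\le4/(7Dt)$. Inequality (6) follows from $\chi^2\rho(x)\rho(y)\le e^Q$.

Now let $Dt\ge1$, and consider the arcs of radius $1/4$ around the two atoms. By (6), $\rho\le1/\cos(1/4)$ on at least one of them. Let $a$ be its center. Testing against $(1/4-\operatorname{dist}(\cdot,a))_+$ gives
$$W_1(\rho(t),\nu)\ge\frac18-\frac1{16\cos(1/4)}>0.06.\qquad∎$$

## Appendix D. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\Sigma$ be the set of $k$ for which $e^{ik\theta}$ lies in the complexified closure of $\mathfrak g$. This set is symmetric. Averaging $e^{-ika}Z_a$ over $a$ shows that $k\in\Sigma$ whenever $z_k\ne0$. Since
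$$[e^{ij\theta},e^{ik\theta}]=i(k-j)e^{i(j+k)\theta},$$
the set $\Sigma$ contains $j+k$ for distinct $j,k\in\Sigma$.

Let $d$ be its least positive element. Repeated subtraction of $d$ shows that each positive $k\in\Sigma$ is a multiple of $d$, and that $0,d,2d,\dots,k\in\Sigma$. Assumption 1 forces $d=1$. Since $Z$ is not sinusoidal, $0,1,2\in\Sigma$. Repeated addition of $1$, together with symmetry, gives $\Sigma=\mathbb Z$. ∎

*Proof of Lemma 2.* Adjoin the clock $\tau=\omega t$, and let $\Omega=\partial_\theta+\partial_\tau$ on the torus. Zero input realizes $\exp(a\Omega)$, for any real $a$, within time $T_0$. By conjugation with these maps, we can realize $\exp(sV)$ for $s\ge0$ and
$$V\in\{\pm\Omega,\ \omega\Omega\pm UZ_a\}\tag{14}$$
within time $2T_0+s$.

Since $[\Omega,Z_a]=Z_a'$, the field $X$ lies in the algebra generated by $\Omega$ and finitely many $Z_a$. Restrict (14) to those translates. Let $\mathfrak h_j$ be the finite-dimensional span of their brackets of length at most $j$, and choose $d$ with $X\in\mathfrak h_d$. The convex cone generated by (14) is $\mathfrak h_1$.

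Consider the group of formal series $\exp(\sum_{j\ge1}\varepsilon^jH_j)$, $H_j\in\mathfrak h_j$, with the Baker–Campbell–Hausdorff product. A *word* is a finite product of factors $\exp(c\varepsilon^iV)$ with $c\ge0$, $i\ge1$, and $V$ in (14). We claim that, for every $j$, each group element equals a word modulo $\varepsilon^{j+1}$.

The case $j=0$ is trivial. Assume the claim for $j-1$. Let $\mathcal K$ consist of those $H\in\mathfrak h_j$ for which $\exp(\varepsilon^jH)$ is a word modulo $\varepsilon^{j+1}$. Concatenation and rescaling of $\varepsilon$ show that $\mathcal K$ is a convex cone. It contains $\mathfrak h_1$.

For $j\ge2$, take $A\in\mathfrak h_1$ and $B\in\mathfrak h_{j-1}$. Choose words $a_\pm,b_\pm$ equal to $\exp(\pm\varepsilon A)$ and $\exp(\pm\varepsilon^{j-1}B)$ modulo $\varepsilon^j$. Their errors are central modulo $\varepsilon^{j+1}$. Hence, up to the sign convention for brackets,
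$$a_+^lb_+^la_-^lb_-^l=\exp\big(\varepsilon^j(l^2[A,B]+lH)\big)\pmod{\varepsilon^{j+1}}$$
for all integers $l\ge1$, where $H\in\mathfrak h_j$ does not depend on $l$.

Letting $l\to\infty$ shows that $[A,B]$ lies in the closure of $\mathcal K$, and the same holds for $-A$. Thus $\mathcal K$ is dense in $\mathfrak h_j$. A dense convex subset of a finite-dimensional space is the whole space. Every error of order $\varepsilon^j$ can therefore be corrected, which proves the claim.

Apply the claim to $\exp(\pm\varepsilon^dX)$ with $j=md$, and set $\varepsilon=|s|^{1/d}$. The resulting input has bounded duration. By Taylor's theorem, its map differs from $\exp(sX)$ by $O(|s|^m)$ in $C^1$.

In particular, the clock changes by $O(|s|^m)$ modulo $2\pi$. Append a zero input that cancels this change. The duration is now a multiple of $T_0$, and the error remains $O(|s|^m)$. The estimate holds for the lift of $x=\theta-\tau$, since this lift depends continuously on $\varepsilon$ and is the identity at $\varepsilon=0$.

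Finally, delaying the block by $a/\omega$, $0\le a<2\pi$, and padding it to a multiple of $T_0$ replaces $X$ by $X_a$. ∎

## Appendix E. Proof of Lemma 3

Consider the model fields
$$X^0=\sin x\,\Big(\cos^2\frac x2+\frac1L\sin^2\frac x2\Big),\qquad Y^0=\cos^{4L+4}\frac x2.$$
A dense linear subspace remains dense after imposing finitely many consistent continuous linear constraints. By Lemma 1, we can therefore approximate these fields in $\mathfrak g$ while preserving finitely many derivatives at $0$ and $\pi$. This yields $X,Y\in\mathfrak g$ with
$$X\asymp\sin x,\qquad X'(0)=1,\qquad X'(\pi)=-1/L,\qquad Y\asymp Y^0.$$
Here $\asymp$ means that the ratio lies between two positive constants.

On $(-\pi,\pi)$, put $q=\pi^2-x^2$. The function
$$\frac1X-\frac1x-\frac L{\pi-x}+\frac L{\pi+x}$$
is smooth and bounded. Hence $X\lambda'=\lambda$ has an increasing solution with $\lambda\asymp xq^{-L}$. It satisfies
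$$1+|\lambda|\asymp q^{-L},\qquad\lambda'\asymp(1+|\lambda|)^{1+1/L},\qquad\lambda\circ\varphi_t=e^t\lambda.$$
Differentiating the last identity gives
$$\varphi_t'\asymp e^t\Big(\frac{1+|\lambda|}{\Theta}\Big)^{1+1/L},\qquad\Theta:=1+e^t|\lambda|.\tag{15}$$
In particular, $ce^{-t/L}\le\varphi_t'\le Ce^t$ for $t\ge0$. This proves the first bound in (8).

Next, differentiate $\log\varphi_t'=\int_0^tX'\circ\varphi_s\,ds$ in $x$. For negative times, this gives the second bound in (8). For positive times, it gives
$$|(\log\varphi_t')'|\le Ce^t,\qquad|\varphi_t''|+|(\log\varphi_t')''|\le Ce^{2t}.$$
Consequently, for $j\le2$,
$$|\partial_x^jY^\sigma|\le\frac{C\sigma^{-j}}{\varphi_t'}\max_{i\le2}|Y^{(i)}\circ\varphi_t|.$$

By (15), $1/\varphi_t'\le C\sigma\Theta^{1+1/L}$. The maximum is at most $C(q\circ\varphi_t)^{4L+2}\le C\Theta^{-4-2/L}$. Since $\Theta\ge c(1+|x|/\sigma)$, the derivative bounds in (9) follow.

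For $|x|\le\sigma$, we have $\Theta\le C$, so $Y\circ\varphi_t\ge c$ and $Y^\sigma\ge c\sigma$. This gives the bound on the integral. ∎

## Appendix F. Proof of Lemma 4

We first treat one scale. Let $\sigma\in\{K^{-1},\dots,K^{-L}\}$, and suppose that
$$\|r\|_\infty\le A\sigma/K,\qquad\|r'\|_\infty\le A/K^2\tag{16}$$
for a constant $A$. In Steps 1–3, constants may also depend on $A$. We construct a diffeomorphism $S$ with
$$\|S-\mathrm{id}-r\|_\infty\le C\sigma/K^2,\qquad\|S'-1\|_\infty\le C/K^2,\tag{17}$$
and a block of duration at most $CK^3n$ that executes $S$ with error $CK^5/n$.

*Step 1: A sum of localized fields.* Put $N=K/\sigma$, $\Delta=2\pi/N$, $a_i=i\Delta$, and $\kappa=Y^\sigma/\int Y^\sigma$. Define
$$V_i=\Delta\,r(a_i)\,\kappa(\cdot-a_i)=s_iY^\sigma(\cdot-a_i),\qquad V=\sum_{i=1}^NV_i.$$
By (9) and (16), $|s_i|\le C/K^2$.

The function $V$ is a Riemann sum for $\kappa*r$. The error of a Riemann sum is at most $\Delta$ times the variation of the integrand. Hence
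$$\|\partial_x^j(V-\kappa*r)\|_\infty\le C\sigma^{1-j}/K^2,\qquad j=0,1.$$
The probability kernel $\kappa$ has first absolute moment at most $C\sigma$. Therefore
$$\|V-r\|_\infty\le C\sigma/K^2,\qquad\|V'\|_\infty\le C/K^2.\tag{18}$$

*Step 2: Composition of their flows.* Let $S_0=\mathrm{id}$, $S_i=\exp(V_i)\circ S_{i-1}$, and $S=S_N$. For every $x$, (9) gives
$$\sum_i\sup_{|y-x|\le\sigma}|V_i^{(j)}(y)|\le C\sigma^{1-j}/K,\qquad j=0,1,2.\tag{19}$$
For large $K$, the trajectory of $x$ under the successive flows thus stays within $C\sigma/K<\sigma$ of $x$.

Integrate $V_i$ and $V_i'$ along this trajectory, and compare with their values at $x$. By (19),
$$|S(x)-x-V(x)|\le C\sigma/K^2,\qquad|\log S'(x)-V'(x)|\le C/K^2.$$
Together with (18), this proves (17). The variational equations and (19) also give
$$1/2\le S_i'\le2,\qquad|S_i''|\le C/\sigma\qquad\text{for all }i.\tag{20}$$

*Step 3: Execution under noise.* Let $t=\log(1/\sigma)\le L\log K$. Up to conjugation by a rotation,
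$$\exp(V_i)=\varphi_{-t}\circ\exp(s_iY)\circ\varphi_t.$$
Split each $\varphi_{\pm t}$ into $K^2$ equal factors. This writes $S=G_J\circ\dots\circ G_1$ with $J\le3K^3n$. For large $K$, each $G_j$ is the flow of a translate of $X$ or $Y$ for a time of absolute value at most $1/K$.

Realize each factor by Lemma 2 with $m=3L$, so that its noiseless error is at most $Cn^{-3}$. Let $x_j$ be the noisy phase after $j$ factors, and let $\mathcal F_j$ be the history up to that time. By (7),
$$x_j=G_j(x_{j-1})+\xi_j,\qquad|\mathbb E[\xi_j\mid\mathcal F_{j-1}]|+\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]\le Cn^{-3}.$$

Let $\Psi_j=(G_j\circ\dots\circ G_1)^{-1}$. Each $\Psi_j$ has the form $S_i^{-1}\circ\exp(-sX_a)$ with $0\le s\le t$. Since $e^{t/L}\le K$, (8) and (20) give
$$\|\Psi_j'\|_\infty\le CK,\qquad\|\Psi_j''\|_\infty\le CK^2n.$$
For $y_j=\Psi_j(x_j)$, Taylor's formula yields
$$y_j-y_{j-1}=\Psi_j'(G_j(x_{j-1}))\,\xi_j+O(K^2n\,\xi_j^2).$$
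Separating the martingale part from the conditional means, we obtain
$$\mathbb E|y_J-x_0|\le CK\sqrt{Jn^{-3}}+CJK^2n^{-2}\le CK^5/n.$$
Since $x_J=S(y_J)$ and $S'\le2$, the block executes $S$ with error $CK^5/n$.

*Step 4: Iteration over scales.* Let $R_0=\mathrm{id}+r$, with $r$ as in the lemma. Then $R_0-\mathrm{id}$ satisfies (16) with $\sigma=K^{-1}$.

For $l=1,\dots,L$, apply Steps 1–3 to $R_{l-1}-\mathrm{id}$ at scale $K^{-l}$, obtaining $S^{(l)}$. Set $R_l=R_{l-1}\circ(S^{(l)})^{-1}$. By (17),
$$\|R_l-\mathrm{id}\|_\infty\le CK^{-l-2},\qquad\|R_l'-1\|_\infty\le CK^{-2}.$$
This is (16) at the next scale. There are only $L$ iterations, so the constants remain independent of $D$.

The composition $S^{(L)}\circ\dots\circ S^{(1)}$ is within $C/n$ of $R_0$. Each factor is 2-Lipschitz, so the execution errors add with weights at most $2^L$. This proves the lemma. ∎

## Appendix G. Proof of Proposition 1

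Cut the circle at $0$, and let $R_0$ be the nondecreasing map that transports $\mu$ to $\nu$. Extend it by $R_0(x+2\pi)=R_0(x)+2\pi$. Every nondecreasing map $R$ with this periodicity satisfies
$$\int_0^{2\pi}\big(R(x+a)-R(x-a)\big)\,dx=4\pi a,\qquad a\ge0.\tag{21}$$
Define
$$R(x)=\frac xn+(n-1)\int_0^{1/n}R_0(x+s)\,ds.$$
Then $1/n\le R'\le7n$ and $|R-\mathrm{id}|\le C$. By (21), $\int_0^{2\pi}|R-R_0|\le C/n$. Thus the image of $\mu$ under $R$ is within $C\Lambda/n$ of $\nu$ in $W_1$.

Let $\Phi_s=(1-s)\,\mathrm{id}+sR$. We have
$$\Phi_{s'}\circ\Phi_s^{-1}-\mathrm{id}=(s'-s)(R-\mathrm{id})\circ\Phi_s^{-1},\qquad\frac{|R'-1|}{\Phi_s'}\le\frac{C}{\min(s,1-s)+1/n}.$$
There is consequently a partition $0=s_0<\dots<s_J=1$, containing $1/2$, such that every $\Phi_{s_i}\circ\Phi_{s_{i-1}}^{-1}$ satisfies the hypothesis of Lemma 4. It can be chosen with $J\le CK^2\log n\le CK^3$.

Execute these maps in order, and let $x_i$ be the phase after step $i$. The total duration is at most $CK^6n$, and the sum of the execution errors is at most $CK^8/n$.

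For $s\le1/2$, the map $\Phi_s^{-1}$ is 2-Lipschitz. For $s\ge1/2$, the map $R\circ\Phi_s^{-1}$ is 2-Lipschitz. Let $y$ be the value of $\Phi_{s_i}^{-1}(x_i)$ at $s_i=1/2$. Telescope $\Phi_{s_i}^{-1}(x_i)$ over the first half and $R\circ\Phi_{s_i}^{-1}(x_i)$ over the second half. This gives
$$\mathbb E\big[|y-x_0|\,\big|\,x_0\big]\le e,\qquad\mathbb E|x_J-R(y)|\le e,\qquad e:=CK^8/n.\tag{22}$$

It remains to compare $R(y)$ with $R(x_0)$. Write $O_a(x)=R(x+a)-R(x-a)$. By monotonicity,
$$|R(y)-R(x_0)|\le O_{1/n}(x_0)+\sum_{j\ge0:\,2^j\le n}O_{2^{j+1}/n}(x_0)\,1_{\{|y-x_0|>2^j/n\}}+C|y-x_0|.$$
The last term covers the case $|y-x_0|>1$.

Apply Markov's inequality conditionally on $x_0$, and then use (21) and the density bound on $\mu$. Each term of the sum has expectation at most $8\pi\Lambda e$. Hence
$$\mathbb E|R(y)-R(x_0)|\le C\Lambda e\log n\le C\Lambda K^9/n.$$
Together with (22), this proves the proposition. ∎

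## Appendix H. Proof of Proposition 2

Apply Lemma 2 to the field $X$ of Appendix E, with $m=2$ and a small fixed $s>0$. Since $(g-\mathrm{id})/s$ is $C^1$-close to $X$, the map $g$ has exactly two fixed points. They are a hyperbolic repeller $x_-$ and a hyperbolic attractor $x_+$. This block does not depend on $D$.

Put $\zeta=\sqrt D\,\ell$. By (7), each use of the block satisfies $\|g_w-g\|_{C^1}\le\zeta$, except with probability $Ce^{-c\ell^2}$.

A *wait* is zero input for $\lceil\ell^4\rceil$ periods. It adds a Gaussian variable with standard deviation of order $\zeta\ell$. This variable has absolute value at most $\zeta\ell^2$, except with probability $Ce^{-c\ell^2}$. We use $O(\ell^2)$ blocks and waits in total, so all these exceptional events together have probability at most $D$.

*Step 1: Forgetting the initial distribution.* Consider an orbit of $g$ with errors at most $\zeta$ per step, starting at distance at least $C\zeta$ from $x_-$. By hyperbolicity, it leaves a fixed neighborhood of $x_-$ in $O(\ell)$ steps. It enters a fixed neighborhood of $x_+$ after boundedly many more steps. After $O(\ell)$ further steps, it stays within $C\zeta$ of $x_+$.

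Let $\mathcal B$ consist of a wait, then $\lceil C\ell\rceil$ uses of $g$, and then another wait. From any initial point, the first wait ends within $C\zeta$ of $x_-$ with probability $O(1/\ell)$. Before the second wait, the phase is therefore within $C\zeta$ of $x_+$ with probability $1-O(1/\ell)$.

Shifting the final Gaussian by $C\zeta$ changes its law by $O(1/\ell)$ in total variation. Thus any two transition laws of $\mathcal B$ differ by at most $C/\ell\le e^{-1}$. It follows that $\mathcal B$ contracts total variation by the factor $e^{-1}$. After $\lceil\ell\rceil$ repetitions, any two initial distributions lead to laws within $D$ of each other.

*Step 2: Spreading.* By Step 1, it suffices to start those repetitions at $x_+$. Outside the exceptional events, the phase then ends within $C\zeta\ell^2$ of $x_+$. Because of the last wait, its density is at most $CD^{-1/2}$.

Now use the translate of $g$ whose repeller is at $x_+$. Let $\lambda>1$ be its multiplier there. Apply it $k$ times, where $k$ is the largest integer with $\lambda^k\zeta\ell^2\le1/\ell$. Outside the exceptional events, the distances $d_j$ from $x_+$ satisfy
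$$d_{j+1}\le\lambda d_j(1+Cd_j)+\zeta.$$
Induction gives $d_j\le C\lambda^j\zeta\ell^2$ for $j\le k$, and hence $\sum_{j\le k}d_j\le C/\ell$. For small $D$, the derivative of the composed noisy map along such an orbit is therefore at least
$$\prod_{j<k}\lambda(1-Cd_j-C\zeta)\ge\lambda^k/2.$$

The noise in this stage is independent of its starting phase. Changing variables for each noise path shows that the outgoing law dominates a measure of mass at least $1-D$ and density at most
$$CD^{-1/2}\lambda^{-k}\le C\ell^4.$$
Let $\mu$ be the normalization of that measure. By Step 1, every initial distribution ends within $2D$ of $\mu$. The total duration is $O(\ell^5)$. ∎
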